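# Learning-Augmented Online Control without a Trusted Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine-learned controllers can lower the energy and carbon costs of critical infrastructure, but operators need to know that they will never run much more risk than the controller they replace. Yang, Li, Li, Wierman and Ren formalized this as $(1+\lambda)$-safety: in every round and on every input sequence, cumulative risk is at most $1+\lambda$ times that of a control prior. Their guarantee requires an exact model of the plant, and they leave open how small the loss of a safe controller can be.

We determine what safety costs when the model cannot be trusted. For nonlinear plants known only through a crude forgetting bound, a safe controller can asymptotically keep the fraction $\lambda/(1+2\lambda)$ of the savings of any bounded safe advice, and this constant is optimal. For linear-quadratic systems we identify the optimal long-run loss exactly, as the value of a semidefinite program. A controller that learns the system online approaches this value while remaining safe for linear plants of every order. No controller beats it, even if it is told the true plant and must be safe for just one other. We also solve the long-run linear-quadratic problem with a trusted model.

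## 1 Introduction

Pumps, batteries and chillers can shift consumption to hours when electricity is cheap or clean, and machine learning (ML) is good at finding such schedules. These systems are also safety-critical. Each usually has a conservative controller, the *control prior*, that its operator trusts. Yang et al. [1] proposed minimizing expected loss under a worst-case bound on risk relative to the prior. Their algorithm, LAOC, meets the bound for arbitrary ML advice. They bound its loss through the distance between advice and prior, but do not identify the best safe policy.

The constraint refers to something that never happens, namely the risk that the prior would have incurred. LAOC computes it by simulating the prior on the exact dynamics. In practice pump curves drift, pipes add delays, and the model is often fitted to the same data as the advice. The operator then has to trust one learned object in order to distrust another.

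More data does not remove this difficulty. If safety must hold for every disturbance sequence, then every model explains every record. Suppose a tank runs low after the controller cuts pumping. Demand may have been high, in which case the prior would have suffered too, or the cut may be to blame. We ask how much can be saved by a controller that must be safe under both explanations.

**Contributions.** We give an algorithm, Certified Learning-Augmented Control (CLAC), and prove that it is optimal in two senses.

First, on nonlinear plants and arbitrary bounded sequences, it keeps the fraction $\lambda/(1+2\lambda)$ of the savings available with an exact model. No algorithm guarantees more (Theorem 4.4).

Second, our main result gives the optimal long-run loss of each linear-quadratic system, over all nonlinear, randomized and adaptive safe policies (Theorem 4.5). Model uncertainty turns out to act as a charge on the information that the controller uses. The controller approaching the optimum adds noise to its own observations. The converse constructs a single alternative plant that is as harmful as all stable linear plants together.

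With a trusted model, the same theorem shows that worst-case safety in every round costs asymptotically no more than safety in expectation. We also give a natural condition under which the model is worth nothing (Corollary 4.6).

## 2 Related Work

**Safety relative to a control prior.** The constraint, and the idea of a safe action set with a reservation, are taken from [1]. Robustness to untrusted predictions under known linear dynamics is studied in [3]. The closest work with unknown dynamics is [2], which bounds the prior's unobserved cost round by round, using Lipschitz constants and a forgetting property. Our Assumption 3.1 and estimate $\hat r_h$ follow that approach, but [2] does not determine the optimum over all safe policies. Running the prior first to build up slack is standard in conservative bandits [4].

**Baselines under model uncertainty.** Comparing a policy and a baseline under the same worst-case model appears in safe policy improvement [5, 6] and robust regret control [7]. Scoring each model by the disturbances needed to explain the data is central to minimax adaptive control [8]. Saligrama [9] shows that uniform safety can force linear regret when safe experiments reveal too little information. Our gap is also linear, but it occurs in systems that are statistically easy to identify, and we compute its exact rate.

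**Information design and interpolation.** Covariance programs for linear-quadratic control are standard [10]. The matrix inequalities describing attainable estimation errors, and their realization by noisy linear signals, come from Gaussian signaling [11, 12] and information-constrained control [13]. Those problems posit a receiver or an information cost. Ours has neither, and to our knowledge the equivalence proved here is new. Our converse borrows the "lurking isometry" argument from Nevanlinna–Pick interpolation [14]. The random blocks used for Theorem 4.4 form a switchback design [15].

## 3 Problem Formulation

### 3.1 Safe Online Control with an Uncertain Plant

In round $h=1,\dots,H$, the controller observes a state $x_h\in\mathbb R^n$ and an exogenous context $y_h$, such as prices, forecasts and meter readings. It then chooses $u_h\in\mathbb R^m$. The prior is a feedback law $\pi^\dagger(x,y)$, and we describe an action by its *deviation* $v_h=u_h-\pi^\dagger(x_h,y_h)$.

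A *plant* is a sequence of maps $f=(f_h)$, with
$$x_{h+1}=f_h(x_{1:h},y_{1:h},v_{1:h})+w_h .\tag{1}$$
The disturbance $w_h\in\mathbb R^n$ is arbitrary and unobserved. An *instance* is a triple $(x_1,y_{1:H},w_{1:H})$.

The loss $c_h(x,v)$ and risk $r_h(x,v)$ are known functions that depend on $h$ through $y_h$. Their sums up to round $h$ are $J_h$ and $R_h$. A dagger marks the run with $v\equiv0$ on the same plant and instance. The *savings* are $S_H=J_H^\dagger-J_H$.

**Safety Constraint.** A policy is *safe for a class $\mathcal F$* of plants if
$$R_h\le(1+\lambda)R_h^\dagger\qquad\text{for all }h\le H,\tag{2}$$
for every $f\in\mathcal F$, every instance and every value of its random seed. Here $\lambda>0$. Write $\Pi_\lambda(\mathcal F)$ for the set of these policies.

**Objective.** Given a true plant $f^\circ\in\mathcal F$ and a distribution of instances, let
$$\mathrm{OPT}_H(\mathcal F)=\inf_{\pi\in\Pi_\lambda(\mathcal F)}\mathbb E[J_H].$$
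The problem posed in [1] is the case $\mathcal F=\{f^\circ\}$, where the disturbances can be recovered from the states.

### 3.2 Assumptions

**Assumption 3.1 (Forgetting).** There are known $\gamma>0$ and $\rho\in(0,1)$ such that, on every plant in $\mathcal F$ and every instance, any two deviation sequences $v,v'$ give
$$|x_h-x_h'|\le\gamma\sum_{t<h}\rho^{h-1-t}|v_t-v_t'|.$$

For example, consider the tank $x_{h+1}=x_h+g(u_h)+w_h$ under a proportional prior with gain $k>0$. The assumption holds if the slope of the unknown pump curve $g$ lies in a known compact subinterval of $(0,2/k)$.

**Assumption 3.2 (Risk).** As in [1], the risk is nonnegative, $\alpha$-strongly convex and $\beta$-smooth in $(x,u)$. In addition, the prior is $L_\pi$-Lipschitz in $x$.

Put $L=(1+L_\pi)\sqrt{\beta/2}$ and $L'=4(1+L_\pi)^2/\alpha$. For $a=(x,v)$ and $a'=(x',v')$,
$$\big|\sqrt{r_h(a)}-\sqrt{r_h(a')}\big|\le L|a-a'|,\qquad |a-a'|^2\le L'\big(r_h(a)+r_h(a')\big).\tag{3}$$
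In the coordinates $(x,u)$, the first bound follows from $|\nabla r|^2\le2\beta r$ and the second from nonnegativity at the midpoint. The change to $(x,v)$ and its inverse are $(1+L_\pi)$-Lipschitz.

### 3.3 The Linear-Quadratic Model

For the exact results, the prior is linear and the risk is a positive definite quadratic form in $(x,u)$. The loss is a quadratic form in $(x,y,u)$ that is convex in $(x,u)$, which allows price times consumption. Put $o_h=(x_h,y_h)\in\mathbb R^d$ and $z_h=(o_h,v_h)$, and write $c=z^\top Cz$ and $r=z^\top Qz$.

The true plant $f^\circ$ and the contexts obey
$$o_{h+1}=Ao_h+Bv_h+\epsilon_h,\qquad A=\begin{pmatrix}A_{xx}&A_{xy}\\0&A_{yy}\end{pmatrix},\quad B=\begin{pmatrix}B_x\\0\end{pmatrix}.$$
The matrix $A$ is stable, meaning that its spectral radius is below one. The $\epsilon_h$ are i.i.d. and centered, with covariance $\Omega\succ0$ and finite fourth moments. The initial value $o_1$ is independent of them and stationary under the prior, with covariance $\Sigma=A\Sigma A^\top+\Omega$.

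Completing the square in $x$ gives
$$r(o,0)=|Do|^2+r^0(y),\qquad D=[D_x\ \ D_y],$$
with $D_x$ invertible and $r^0\ge0$. Let $W=D^\top D$ and $r_0=\mathbb E\,r^0(y_h)$. The prior's mean risk is $\bar r=\langle W,\Sigma\rangle+r_0>0$, where $\langle\cdot,\cdot\rangle$ is the trace inner product. Positive definiteness of the risk also gives
$$|z|^2=O\big(r(z)+|y|^2\big).\tag{4}$$

Let $\mathcal L(\gamma,\rho)$ be the class of all linear time-invariant plants, of any order, that satisfy Assumption 3.1. On such a plant,
$$x_h-x_h^\dagger=(G*v)_h:=\sum_{1\le i<h}G_iv_{h-i},\qquad \|G_i\|\le\gamma\rho^{i-1}.$$
Every such $G$ occurs: take $f_h=(G*v)_{h+1}$.

## 4 Certified Learning-Augmented Control (CLAC)

### 4.1 Challenges Due to Model Uncertainty

A *record* consists of the observed states, contexts and deviations. Any plant $f$ explains it with the disturbances $w_h^f=x_{h+1}-f_h(x_{1:h},y_{1:h},v_{1:h})$. Let $x_h^f$ and $R_h^f$ be the prior's state and cumulative risk on $f$ under these disturbances. Define the *certified risk*
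$$\underline R_h=\inf_{f\in\mathcal F}R_h^f.$$
It is determined before $v_h$ is chosen.

**Proposition 4.1.** *A policy is safe for $\mathcal F$ if and only if $R_h\le(1+\lambda)\underline R_h$ for all $h$, on every record it produces.*

Thus no plant is ever ruled out, and two plants can already be costly. Throughout, let
$$q=\frac{\lambda}{1+2\lambda}.$$

**Proposition 4.2.** *Let $f^\pm$ be the scalar plants $x_{h+1}=\pm v_h/2+w_h$, with prior $0$, risk $x^2+(\lambda+\frac34)v^2$ and loss $-v$. Run $f^-$ with $x_1=1$ and $w\equiv1$. Some policy in $\Pi_\lambda(\{f^-\})$ with $v_h\in\{0,1\}$ saves $H-O(1)$. Every policy in $\Pi_\lambda(\{f^-,f^+\})$ saves at most $qH+1$.*

### 4.2 Algorithm Design

Let $\Delta_1=0$ and $\Delta_{h+1}=\rho\Delta_h+\gamma|v_h|$. Assumption 3.1 gives $|x_h-x_h^f|\le\Delta_h$ for every $f\in\mathcal F$. With $\varphi=(1+1/\lambda)L^2/(1-\rho^2)$, define the safe set
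$$\mathcal V_h=\Big\{v:\ R_{h-1}+r_h(x_h,v)+\varphi\,(\rho\Delta_h+\gamma|v|)^2\le(1+\lambda)\underline R_h\Big\}.\tag{5}$$
The term containing $\varphi$ is a reservation that pays for handing control back to the prior.

> **Algorithm 1 (CLAC).** For $h=1,\dots,H$:
> 1. Observe $(x_h,y_h)$ and compute $\underline R_h$.
> 2. Receive a proposed deviation.
> 3. Apply it if it lies in $\mathcal V_h$. Otherwise apply $v_h=0$.
> 4. Update $R_h$ and $\Delta_{h+1}$.

For $\mathcal F=\mathcal L(\gamma,\rho)$, step 1 is a convex least-squares problem:
$$\underline R_h=\min_{\|G_i\|\le\gamma\rho^{i-1}}\ \sum_{t\le h}\Big(|Do_t-D_x(G*v)_t|^2+r^0(y_t)\Big).\tag{6}$$
For general classes one may replace $\underline R_h$ by $\sum_{t\le h}\hat r_t$, where
$$\hat r_t=\big([\sqrt{r_t(x_t,0)}-L\Delta_t]^+\big)^2.$$
Theorems 4.3 and 4.4 hold for this version too. We use two ways of producing proposals.

**Thinning given advice.** Given advice $\tilde v_h$, propose $0$ through the first round in which the cumulative risk reaches $H^{2/3}\log H$. Split the remaining rounds into blocks of length $\lceil H^{1/3}\rceil$. Independently for each block, propose the advice throughout the block with probability $q$, and $0$ otherwise.

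**Safety-aware learning.** By (6), any part of $Do_t$ that past deviations predict can be regressed away, and then earns no credit. This suggests rationing the information on which the controller acts. Let $\Xi$ stand for the covariance of $z_h$, and $P$ for the covariance of the part of $o_h$ that the controller ignores.

Write $M=[A\ \ B]$ and $\bar P=APA^\top+\Omega$, and let $\oplus$ denote a block diagonal sum. Define
$$\begin{aligned}V=\min_{\Xi,P}\ \langle C,\Xi\rangle\quad\text{subject to}\quad
&\text{(a) }\ \Xi_{oo}=M\Xi M^\top+\Omega,\\
&\text{(b) }\ \Xi\succeq P\oplus0,\\
&\text{(c) }\ 0\preceq P\preceq\bar P,\\
&\text{(d) }\ \langle Q,\Xi\rangle\le(1+\lambda)\big(\langle W,\bar P\rangle+r_0\big).\end{aligned}\tag{7}$$

Given a strictly feasible pair, put
$$\hat\Xi=\Xi-P\oplus0,\quad N=\bar P-P,\quad \Gamma=N\bar P^{-1},\quad K=\hat\Xi_{vo}\hat\Xi_{oo}^{-1},$$
$$\Lambda=N-N\bar P^{-1}N,\qquad \Lambda'=\hat\Xi_{vv}-K\hat\Xi_{oo}K^\top.$$
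Both $\Lambda$ and $\Lambda'$ are positive semidefinite. With independent standard Gaussian vectors $\omega_h,\omega_h'$, the associated controller is
$$\hat o_h=\bar o_h+\Gamma(o_h-\bar o_h)+\Lambda^{1/2}\omega_h,\qquad v_h=K\hat o_h+\Lambda'^{1/2}\omega_h',\qquad \bar o_{h+1}=A\hat o_h+Bv_h.\tag{8}$$

For an accuracy $\eta>0$, the proposals have three stages.

1. Propose $0$ for $\lceil H^{3/4}\rceil$ rounds.
2. Propose standard Gaussian deviations for $\lceil H^{1/2}\rceil$ rounds. Estimate $\theta=(A,B,\Omega)$ by least squares and the residual covariance, setting the known zero blocks to zero.
3. Run (8) for the estimated system, starting from $\bar o=0$. If the estimated $A$ is not stable or the estimated $\Omega$ is singular, propose $0$ instead.

The pair used in stage 3 minimizes, subject to (a),
$$\langle C,\Xi\rangle-\frac{\eta}{3d+m+1}\Big(\log\det\hat\Xi+\log\det P+\log\det N+\log(\text{slack in (d)})\Big).\tag{9}$$

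### 4.3 Performance Bounds

#### 4.3.1 Safety constraint satisfaction

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, and for arbitrary proposals, $0\in\mathcal V_h$ in every round and CLAC is safe for $\mathcal F$.*

#### 4.3.2 Savings on arbitrary sequences

**Theorem 4.4.** *Under Assumptions 3.1 and 3.2, fix a plant in $\mathcal F$, an instance, and advice $\tilde v_{1:H}$ revealed online. Suppose that following the advice would satisfy (2) on this plant and instance, with savings $\tilde S_H$. Suppose also that $|\tilde v_h|\le b$, that $r_h(x_h^\dagger,0)\le b$, and that $c_h$ is $b$-Lipschitz on the region $|v|\le b$, $|x-x_h^\dagger|\le\gamma b/(1-\rho)$. Then CLAC with thinning satisfies*
$$\mathbb E[S_H]\ \ge\ \frac{\lambda}{1+2\lambda}\,\tilde S_H-O\big(H^{5/6}\sqrt{\log H}\big).$$
*The implied constant depends only on $\lambda,\gamma,\rho,L,L',b$. No safe algorithm guarantees a larger fraction with an $o(H)$ error.*

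An adviser holding a correct but untrusted model can recover the disturbances and simulate any policy that is safe for that model. The theorem therefore compares CLAC with every bounded trusted-model policy.

#### 4.3.3 Optimal average performance

Let $V_0$ be the minimum of $\langle C,\Xi\rangle$ subject to (a), $\Xi\succeq0$ and $\langle Q,\Xi\rangle\le(1+\lambda)\bar r$.

**Theorem 4.5.** *In the model of Section 3.3, the following hold.*

**(i) Achievability.** *Let $f^\circ\in\mathcal L(\gamma,\rho)$ and $\eta>0$. CLAC with safety-aware learning, which is not given $(A,B,\Omega)$, is safe for $\mathcal L(\gamma,\rho)$ and satisfies*
$$\limsup_{H\to\infty}\mathbb E[J_H]/H\le V+\eta.$$

**(ii) Converse.** *There is a stable finite-order linear plant $f'$, independent of $H$, such that every policy safe for $\{f^\circ,f'\}$ satisfies*
$$\mathbb E[J_H]\ge HV-O(H^{2/3}).$$

**(iii) Trusted model.** *We have $\mathrm{OPT}_H(\{f^\circ\})/H\to V_0$. The limit is unchanged if (2) is required only in expectation.*

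*In particular, $\mathrm{OPT}_H(\mathcal F)/H\to V$ whenever $\{f^\circ,f'\}\subseteq\mathcal F\subseteq\mathcal L(\gamma,\rho)$.*

Once $\gamma$ and $\rho$ are large enough to admit $f'$, making them more pessimistic has no long-run cost. A trusted model is worth exactly $V-V_0$ per round, and this can be zero.

**Corollary 4.6.** *Suppose $o=(o',p)$, where $p$ is a part of the context that the prior does not use, and $A,\Omega$ are block diagonal for this splitting. Suppose the loss is a nonnegative multiple of the risk plus a term bilinear in $p$ and $(x,u)$. If the prior minimizes stationary risk among stabilizing linear feedbacks of $o'$, then $V=V_0$.*

So if prices are independent of demand and the prior is well tuned, safety needs no model in the long run.

## 5 Case Study

### 5.1 Setup

Consider a tank $x_{h+1}=x_h+u_h-\xi_h$, with variables measured from their nominal values. The observed price $p_h$ and the subsequent demand $\xi_h$ are jointly Gaussian and independent across rounds. They have mean zero, variance one and correlation $\psi\in[0,1)$.

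The prior $u=-x$ refills the tank. The loss is $pu$ and the risk is $x^2+kv^2$, with $k>0$. The prior's mean loss is zero, so the optimal savings per round are $-V$ without a trusted model and $-V_0$ with one.

### 5.2 Results

Write $\sigma=-\Xi_{pv}$ for the savings and $t=1-P_{pp}\in[0,1]$ for the share of price variance on which the controller acts. Constraint (a) gives $\Xi_{xp}=0$ and $\Xi_{xx}=1+2\psi\sigma+\Xi_{vv}$. Constraint (b) gives $\sigma^2\le t\,\Xi_{vv}$, and $\bar P_{xx}=1-\psi^2t$. Hence (7) reduces to maximizing $\sigma$ subject to
$$2\psi\sigma+(1+k)\frac{\sigma^2}{t}+(1+\lambda)\psi^2t\le\lambda,\qquad 0<t\le1.$$
Every such pair is realized by $P=\operatorname{diag}(0,1-t)$, $\Xi_{xv}=0$ and $\Xi_{vv}=\sigma^2/t$.

With a trusted model, $t=1$ and the third term is absent, so
$$-V_0=\frac{\sqrt{\psi^2+(1+k)\lambda}-\psi}{1+k}.$$
Without one, the arithmetic–geometric mean inequality gives
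$$-V=\frac{\lambda}{2\psi\big(1+\sqrt{(1+k)(1+\lambda)}\big)},\qquad t=\frac{-V}{\psi}\sqrt{\frac{1+k}{1+\lambda}},$$
provided $\psi>0$ and this $t$ is at most one. Otherwise $t=1$ is optimal by convexity, and $-V$ is given by the formula for $-V_0$ with $\lambda$ replaced by $\lambda-(1+\lambda)\psi^2$.

For $\lambda=0.8$ and $k\to0$, these formulas give:

| Correlation $\psi$ | 0 | 0.3 | 0.6 | 0.9 |
|---|---|---|---|---|
| Savings with a trusted model | 0.894 | 0.643 | 0.477 | 0.369 |
| Savings without one | 0.894 | 0.553 | 0.285 | 0.190 |
| Optimal share $t$ | 1 | 1 | 0.35 | 0.16 |

When price predicts demand well, the controller should discard most of the price signal. Acting on all of it would let an alternative model attribute the demand swings to the controller.

## 6 Concluding Remarks

Safety relative to a prior does not require a trusted model. Giving up the model leaves the fraction $\lambda/(1+2\lambda)$ of the savings in the worst case, and program (7) gives the exact cost for each linear-quadratic system.

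The results are asymptotic in $H$. The exact value assumes centered stationary inputs and no actuator limits. The converse requires safety for unrestricted disturbances, and tight known bounds on them could exclude $f'$. Exact values for nonlinear classes, and for linear classes too small to contain $f'$, remain open.

# Appendix

## A Proofs of Propositions 4.1 and 4.2 and Theorem 4.3

**Proof of Proposition 4.1.** On the plant $f$ that produced the record, $R_h^f=R_h^\dagger$, so the condition is sufficient.

Conversely, fix a record, its seed and any $f\in\mathcal F$. Run the policy with that seed on $f$, with the same $x_1$ and contexts and with disturbances $w^f$. By induction it reproduces the record. Safety on this run says $R_h\le(1+\lambda)R_h^f$. ∎

**Proof of Theorem 4.3.** By (3), $r_h(x_h^f,0)\ge\hat r_h$ for every $f\in\mathcal F$. Hence
$$\underline R_h\ge\underline R_{h-1}+\hat r_h.\tag{10}$$
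Squaring $\sqrt{r_h(x_h,0)}\le\sqrt{\hat r_h}+L\Delta_h$ and using Young's inequality gives
$$r_h(x_h,0)\le(1+\lambda)\hat r_h+(1-\rho^2)\varphi\Delta_h^2.$$

Suppose $R_{h-1}+\varphi\Delta_h^2\le(1+\lambda)\underline R_{h-1}$, which is true for $h=1$. The two displays then give $0\in\mathcal V_h$. So the applied deviation lies in $\mathcal V_h$, which is the same hypothesis for round $h+1$. Proposition 4.1 gives safety.

The argument also applies to $\sum_{t\le h}\hat r_t$, which is at most $\underline R_h$ by (10). ∎

**Proof of Proposition 4.2.** Put $k=\lambda+3/4$. The prior's risk is $1$ per round. Propose $0$ for $h_0$ rounds and $1$ afterwards. If the proposals are applied, the risk is $1+k$ in round $h_0+1$ and $1+\lambda$ in later rounds. The slack in (2) is thus $\lambda h_0-3/4$ for all $h>h_0$. For a large constant $h_0$ this covers the bounded reservation. So CLAC with $\mathcal F=\{f^-\}$ accepts every proposal and saves $H-h_0$.

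Now take a policy safe for both plants. Its record has $x_{h+1}=1-v_h/2$ and $x_{h+1}^{f^+}=1-v_h$. Proposition 4.1 gives
$$1+\sum_{h<H}\big(1-v_h+(1+\lambda)v_h^2\big)+kv_H^2\le(1+\lambda)\Big(1+\sum_{h<H}(1-v_h)^2\Big).$$
The quadratic terms in the sums cancel, leaving
$$(1+2\lambda)\sum_{h<H}v_h+kv_H^2\le\lambda H.$$
Therefore $S_H=\sum_h v_h\le qH+(1+2\lambda)/(4k)\le qH+1$. ∎

## B Proof of Theorem 4.4

Let $\vartheta=H^{2/3}\log H$. Let $\tau$ be the first round with $R_\tau^\dagger\ge\vartheta$, or $H$ if there is none. It is deterministic, and $R_\tau^\dagger\le\vartheta+b$. Write $r_t^\dagger,c_t^\dagger$ and $\tilde r_t,\tilde c_t$ for the risks and losses along the runs of the prior and the advice.

By (3), Cauchy–Schwarz and the safety of the advice,
$$\sum_{t\le\tau}|c_t^\dagger-\tilde c_t|\le b\sqrt{HL'(2+\lambda)(\vartheta+b)}=O\big(H^{5/6}\sqrt{\log H}\big).\tag{11}$$
This settles the case $\tau=H$, so assume $\tau<H$.

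Consider the run that applies every proposal, and let $\chi_t$ indicate that the block of round $t$ uses the advice. Every run with $|v_t|\le b$ stays in the region named in the theorem. On that region $r_t$ is bounded and Lipschitz, by (3).

In the $j$th round of a block, Assumption 3.1 puts the state within $O(\rho^j)$ of the advice's state if $\chi_t=1$, and of the prior's state if $\chi_t=0$. In the second case also $\Delta_t=O(\rho^j)$, so $\hat r_t\ge r_t^\dagger-O(\rho^j)$. These errors sum to $O(1)$ per block, and there are $O(H^{2/3})$ blocks. For $t\le\tau$ we have $\hat r_t=r_t^\dagger$. Thus, for $h>\tau$,
$$\begin{aligned}R_h&\le R_\tau^\dagger+\sum_{\tau<t\le h}\big(\chi_t\tilde r_t+(1-\chi_t)r_t^\dagger\big)+O(H^{2/3}),\\
\underline R_h\ge\sum_{t\le h}\hat r_t&\ge R_\tau^\dagger+\sum_{\tau<t\le h}(1-\chi_t)r_t^\dagger-O(H^{2/3}),\\
S_H&\ge\sum_{t>\tau}\chi_t(c_t^\dagger-\tilde c_t)-O(H^{2/3}).\end{aligned}\tag{12}$$

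The reservation is $O(1)$. So the slack in (5) is at least $\lambda R_\tau^\dagger+Z_h-O(H^{2/3})$, where
$$Z_h=\sum_{\tau<t\le h}\big(\lambda(1-\chi_t)r_t^\dagger-\chi_t\tilde r_t\big).$$
Since $\lambda(1-q)=q(1+\lambda)$ and the advice satisfies (2),
$$\mathbb EZ_h\ge\lambda(1-q)(R_h^\dagger-R_\tau^\dagger)-q(1+\lambda)R_h^\dagger=-\lambda(1-q)R_\tau^\dagger.$$
The slack is therefore at least $\lambda q\vartheta+(Z_h-\mathbb EZ_h)-O(H^{2/3})$.

The variable $Z_h$ is a sum of $O(H^{2/3})$ independent block terms, each of size $O(H^{1/3})$. By Hoeffding's inequality and a union bound, all slacks are nonnegative except with probability $He^{-c\log^2H}$, for some $c>0$ and all large $H$. When they are, CLAC coincides with this run. Both runs always have $|S_H|=O(H)$, so their expected savings differ by $O(1)$.

Taking expectations in the last line of (12) and using (11) proves the bound. Proposition 4.2 shows that $q$ is optimal. ∎

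## C Proof of Theorem 4.5: Lower Bounds

**Lemma C.1.** *The programs defining $V$ and $V_0$ have compact feasible sets and strictly feasible points. Moreover $V\ge V_0$.*

*Proof.* Iterating (c) gives $P\preceq\Sigma$, and so $\bar P\preceq\Sigma$. Thus (d) implies $\langle Q,\Xi\rangle\le(1+\lambda)\bar r$, which gives $V\ge V_0$. Constraint (a) forces $\Xi_{yy}=\Sigma_{yy}$, so (4) bounds $\operatorname{tr}\Xi$ in both programs.

Let $\Sigma_B=A\Sigma_BA^\top+BB^\top$. For small $t>0$, take $P=(1-t)\Sigma$ and $\Xi=(\Sigma+t\Sigma_B)\oplus tI$. Then (a) holds, (b) is strict, and $\bar P-P=t\Omega\succ0$. The slack in (d) tends to $\lambda\bar r>0$ as $t\to0$. ∎

**Proof of part (ii).**

*Step 1: Duality.* A strictly feasible semidefinite program with finite value has an attained dual optimum of the same value [16, §5.9]. Attach multipliers $X$ to (a), $T\succeq0$ to (b), $Y\succeq0$ to $P\preceq\bar P$, and $\mu\ge0$ to (d). Put $\kappa=(1+\lambda)\mu$. Minimizing the Lagrangian over symmetric $\Xi$ and $P\succeq0$ shows that optimal multipliers satisfy
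$$T=C+\mu Q+M^\top XM-X\oplus0,\tag{13}$$
$$T_{oo}+Y\succeq A^\top(Y+\kappa W)A,\tag{14}$$
$$V=\langle X-Y-\kappa W,\Omega\rangle-\kappa r_0.\tag{15}$$

*Step 2: The alternative plant.* Split the columns of $T^{1/2}=[T_1\ \ T_2]$ according to $(o,v)$. By (14), the map
$$(Y^{1/2}s,\ T_1s)\longmapsto(Y^{1/2}As,\ \sqrt\kappa\,DAs),\qquad s\in\mathbb R^d,$$
is a well-defined linear contraction on a subspace. Extend it by zero on the orthogonal complement to get a contraction $U$.

Define a linear system driven by $v$ and started at $e_1=0$, $\xi_1=0$, $\delta_1=0$:
$$e_{h+1}=Ae_h+Bv_h,\qquad a_h=-T_1e_h-T_2v_h,\qquad(\xi_{h+1},\delta_{h+1})=U(\xi_h,a_h).$$
Contractivity gives $\sum_h|\delta_h|^2\le\sum_h|a_h|^2$ for every input sequence $a$. The finite-dimensional system $a\mapsto\delta$ therefore has a square-summable, and hence geometrically decaying, impulse response. Since $A$ is stable, the same holds for $v\mapsto\delta$.

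Let $e_h^x$ be the $x$-block of $e_h$. If $\kappa>0$, define $G'$ and $f'$ by
$$(G'*v)_h=e_h^x+\kappa^{-1/2}D_x^{-1}\delta_h,\qquad f_h'=(G'*v)_{h+1}.$$
The map $G'$ is strictly causal and of finite order, and $f'\in\mathcal L(\gamma,\rho)$ for suitable $\gamma$ and $\rho<1$. If $\kappa=0$, take $f'=f^\circ$.

*Step 3: The prior's risk under $f'$.* Run any policy safe for $\{f^\circ,f'\}$ on the true system. Safety for $f^\circ$ and (4) give
$$\sum_{h\le H}\mathbb E|z_h|^2=O(H).\tag{16}$$
The sequence $s_h=o_h-e_h=(x_h^\dagger,y_h)$ obeys $s_{h+1}=As_h+\epsilon_h$. For $\kappa>0$ we have $x_h^{f'}=x_h^\dagger-\kappa^{-1/2}D_x^{-1}\delta_h$. Hence
$$\kappa\,r_h(x_h^{f'},0)\le|\sqrt\kappa Ds_h-\delta_h|^2+\kappa r^0(y_h).\tag{17}$$
This is an equality for $\kappa>0$ and is trivial for $\kappa=0$.

Since $T_1s_h-a_h=T^{1/2}z_h$, linearity of $U$ gives
$$U\big(Y^{1/2}s_h-\xi_h,\ T^{1/2}z_h\big)=\big(Y^{1/2}As_h-\xi_{h+1},\ \sqrt\kappa DAs_h-\delta_{h+1}\big).$$
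The noise $\epsilon_h$ is centered and independent of the right-hand side. With $\Psi_h=\mathbb E|Y^{1/2}s_h-\xi_h|^2$, contractivity therefore yields
$$\Psi_{h+1}+\mathbb E|\sqrt\kappa Ds_{h+1}-\delta_{h+1}|^2\le\Psi_h+\mathbb E[z_h^\top Tz_h]+\langle Y+\kappa W,\Omega\rangle.$$
Sum over $h\le\tau$, where $\tau<H$ is deterministic, and use (17):
$$\kappa\,\mathbb ER_\tau^{f'}\le\sum_{h\le\tau}\mathbb E[z_h^\top Tz_h]+\tau\big(\langle Y+\kappa W,\Omega\rangle+\kappa r_0\big)+O(1).\tag{18}$$

*Step 4: The loss.* By (13) and $o_{h+1}=Mz_h+\epsilon_h$,
$$\sum_{h\le\tau}\mathbb E[z_h^\top Tz_h]=\mathbb E[J_\tau+\mu R_\tau]-\tau\langle X,\Omega\rangle+\mathbb E[o_{\tau+1}^\top Xo_{\tau+1}]-\langle X,\Sigma\rangle.\tag{19}$$
Proposition 4.1 gives $\mu R_\tau\le\kappa R_\tau^{f'}$. Combining this with (15), (18) and (19),
$$\mathbb EJ_\tau\ge\tau V-\|X\|\,\mathbb E|o_{\tau+1}|^2-O(1).\tag{20}$$

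Let $\ell=\lceil H^{1/3}\rceil$. By (16), some $\tau\in[H-\ell,H-1]$ has $\mathbb E|o_{\tau+1}|^2=O(H^{2/3})$. Convexity of the loss in $(x,u)$ gives $c(z)\ge-O(|y||z|)$. By Cauchy–Schwarz and (16), the expected loss after round $\tau$ is at least $-O(\sqrt{\ell H})=-O(H^{2/3})$. This proves (ii). ∎

**Lower bound in part (iii).** Duality for $V_0$ gives $X$, $\mu\ge0$ and $T\succeq0$ satisfying (13), with $V_0=\langle X,\Omega\rangle-\mu(1+\lambda)\bar r$.

Suppose only that $\mathbb ER_h\le(1+\lambda)h\bar r$ for all $h$. Then (16) still holds. The left side of (19) is nonnegative, which gives (20) with $V_0$ in place of $V$. The same choice of $\tau$ finishes the proof. ∎

## D Proof of Theorem 4.5: Upper Bounds

**Lemma D.1.** *Suppose (a) holds, $\hat\Xi\succ0$, $P\succeq0$ and $N\succ0$. Then controller (8), built from the true parameters, gives a stable closed loop. In stationarity, $z_h$ has covariance $\Xi$. The error $\tilde o_h=o_h-\bar o_h$ has covariance $\bar P$ and is uncorrelated with $\bar o_h$ and with every $v_t$, $t<h$.*

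*Proof.* Put $\nu_h=\Gamma\tilde o_h+\Lambda^{1/2}\omega_h$. The closed loop is
$$\tilde o_{h+1}=A(\tilde o_h-\nu_h)+\epsilon_h,\qquad \hat o_{h+1}=(A+BK)\hat o_h+B\Lambda'^{1/2}\omega_h'+\nu_{h+1}.$$
If $\tilde o_h$ has covariance $\bar P$, then $\mathbb E\nu_h\nu_h^\top=\mathbb E\nu_h\tilde o_h^\top=N$. So $\tilde o_h-\nu_h$ has covariance $P$ and is uncorrelated with $\nu_h$, and $\tilde o_{h+1}$ again has covariance $\bar P$. This fact and (a) give
$$\bar P=A(I-\Gamma)\bar P(I-\Gamma)^\top A^\top+A\Lambda A^\top+\Omega,$$
$$\hat\Xi_{oo}=M\hat\Xi M^\top+N=(A+BK)\hat\Xi_{oo}(A+BK)^\top+B\Lambda'B^\top+N.$$
As $\Omega,N\succ0$, these Lyapunov equations show that $A(I-\Gamma)$ and $A+BK$ are stable. The closed loop is block triangular, so it is stable.

In stationarity, $\tilde o_{t+1}$ is uncorrelated with $\nu_t$. Each later error is a linear function of $\tilde o_{t+1}$ and fresh noise, so it is uncorrelated with $\nu_t$ too. It follows that $\nu$ is white with covariance $N$. Both $\nu$ and $\tilde o$ are independent of $\omega'$.

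The pair $(\hat o_h,v_h)$ is linear in $(\nu_t,\omega_t')_{t\le h}$, and it has covariance $\hat\Xi$ by the second Lyapunov equation. The vector $o_h-\hat o_h=\tilde o_h-\nu_h$ is uncorrelated with these variables. Thus $z_h$ has covariance $\hat\Xi+P\oplus0=\Xi$.

Finally, $\bar o_h$ and the earlier deviations are linear in $(\nu_t,\omega_t')_{t<h}$, so they are uncorrelated with $\tilde o_h$. ∎

**Lemma D.2.** *Let $\zeta_{t+1}=\Phi\zeta_t+\upsilon_t$ with $\zeta_1$ fixed. Suppose $\|\Phi^i\|\le b\sigma^i$ with $\sigma<1$, and the $\upsilon_t$ are i.i.d. and centered with $\mathbb E|\upsilon_t|^4\le b$. Let $Z$ be the stationary covariance. For every lag $i\ge0$, both*
$$\mathbb E\max_{t\le H+1}|\zeta_t|^2\qquad\text{and}\qquad\mathbb E\max_{j\le H}\Big\|\sum_{t\le j}(\zeta_{t+i}\zeta_t^\top-\Phi^iZ)\Big\|$$
*are $O(\sqrt H+|\zeta_1|^2)$. The constant depends only on $b$, $\sigma$ and the dimension.*

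*Proof.* The first bound follows from stability and $\mathbb E\max_{t\le H}|\upsilon_t|^2\le\sqrt{bH}$.

For each $l\ge0$, the sum $\sum_{t\le j}\upsilon_{t+l}\zeta_t^\top$ is a martingale in $j$. Doob's $L^2$ inequality bounds its expected maximal norm by $O(\sqrt H+|\zeta_1|)$. The same bound holds for $\sum_{t\le j}(\upsilon_t\upsilon_t^\top-\mathbb E\upsilon_t\upsilon_t^\top)$.

The matrix $F_j=\sum_{t\le j}(\zeta_t\zeta_t^\top-Z)$ satisfies
$$F_j-\Phi F_j\Phi^\top=\zeta_1\zeta_1^\top-\zeta_{j+1}\zeta_{j+1}^\top+\sum_{t\le j}\big(\Phi\zeta_t\upsilon_t^\top+\upsilon_t\zeta_t^\top\Phi^\top+\upsilon_t\upsilon_t^\top-\mathbb E\upsilon_t\upsilon_t^\top\big).$$
The operator on the left has an inverse of norm at most $b^2/(1-\sigma^2)$. This proves the case $i=0$.

For $i>0$, substitute $\zeta_{t+i}=\Phi^i\zeta_t+\sum_{l<i}\Phi^{i-1-l}\upsilon_{t+l}$ and sum the martingale bounds against the geometric weights. ∎

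**Proof of part (i).** Safety is Theorem 4.3. We first study the run that applies every proposal. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote bounds in probability as $H\to\infty$.

*Step 1: Estimation.* By Lemma C.1 and strict convexity, (9) has a unique minimizer $(\Xi,P)$ at the true $\theta$. It is strictly feasible. Let $s_*>0$ be its slack in (d).

The minimizer of a logarithmic barrier problem is suboptimal by at most the barrier weight times the total size of the matrix inequalities [16, §11.6]. That size is $3d+m+1$, so $\langle C,\Xi\rangle\le V+\eta$.

Near $\theta$, equation (a) determines $\Xi_{oo}$ as an affine function of the other blocks, smoothly in the parameters. After this elimination, (9) is smooth and has a positive definite Hessian in the remaining variables. By the implicit function theorem, its minimizer is continuous in the parameters. So are the matrices in (8).

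In stage 2 the regressors $z_h$ have a positive definite stationary covariance. By Lemma D.2 the empirical moments converge, so the estimate $\hat\theta$ tends to $\theta$ in probability.

In stage 3, $\zeta_h=(o_h,\bar o_h,\omega_h,\omega_h')$ follows a linear recursion whose matrix is continuous in $\hat\theta$. At $\hat\theta=\theta$ that matrix is stable, by Lemma D.1. Conditionally on the earlier stages, Lemma D.2 therefore applies with uniform constants whenever $\hat\theta$ lies in a fixed neighborhood of $\theta$. The initial value of $\zeta$ has second moment $O(1)$.

*Step 2: Certified risk.* Let $h_0$ be the first round of stage 3, and let $h=h_0+j-1$. For every $G$ allowed in (6) and every $t\ge h_0$,
$$|Do_t-D_x(G*v)_t|^2\ge|D\tilde o_t|^2+2\big\langle D\tilde o_t,\ D\bar o_t-D_x(G*v)_t\big\rangle.$$
Uniformly in $G$, the sum of the inner products over $h_0\le t\le h$ is bounded in absolute value by a constant times
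$$\Big\|\sum_{t=h_0}^h\tilde o_t\bar o_t^\top\Big\|+\sum_{i\ge1}\gamma\rho^{i-1}\Big\|\sum_{t=h_0+i}^h\tilde o_tv_{t-i}^\top\Big\|+\Delta_{h_0}\sum_{t=h_0}^H\rho^{t-h_0}|\tilde o_t|.$$
The last term accounts for the deviations of stage 2 and is $O_{\mathbb P}(1)$.

The stationary cross-covariances corresponding to the other terms are continuous in $\hat\theta$ and bounded uniformly in $i$. By Lemma D.1 they vanish at $\hat\theta=\theta$. Lemma D.2 and dominated convergence in $i$ bound the whole expression by $j\,o_{\mathbb P}(1)+O_{\mathbb P}(\sqrt H)$, uniformly in $j$.

Let $R^{(1)}=\bar rH^{3/4}(1+o_{\mathbb P}(1))$ be the risk of stage 1. Every $G$ assigns the prior this same risk in stage 1, and a nonnegative risk in stage 2. The actual risk of stage 2 is $O_{\mathbb P}(\sqrt H)$. Hence, uniformly in $j$,
$$\begin{aligned}\underline R_h&\ge R^{(1)}+j\big(\langle W,\bar P\rangle+r_0-o_{\mathbb P}(1)\big)-O_{\mathbb P}(\sqrt H),\\
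R_h&\le R^{(1)}+j\big(\langle Q,\Xi\rangle+o_{\mathbb P}(1)\big)+O_{\mathbb P}(\sqrt H).\end{aligned}$$
These bounds also hold throughout stage 2, with $j=0$.

*Step 3: Acceptance and loss.* Every reservation is $O(\max_h|v_h|^2)=O_{\mathbb P}(\sqrt H)$. After stage 1, the slack in (5) is therefore at least
$$\lambda R^{(1)}+j\big(s_*-o_{\mathbb P}(1)\big)-O_{\mathbb P}(\sqrt H).$$
With probability tending to one, this is positive in all rounds. CLAC then accepts every proposal and coincides with the run just studied. By Lemma D.2, its average loss $J_H/H$ tends to $\langle C,\Xi\rangle$ in probability.

On every sample path of CLAC, safety and (4) give
$$|J_H|=O\Big(R_H^\dagger+\sum_h|y_h|^2\Big).$$
Divided by $H$, the right side is bounded in $L^2$. So $J_H/H$ is uniformly integrable, and $\mathbb E[J_H]/H\to\langle C,\Xi\rangle\le V+\eta$. ∎

**Upper bound in part (iii).** By Lemma C.1 and convexity, the program for $V_0$ has a strictly feasible $\Xi$ with $\langle C,\Xi\rangle\le V_0+\eta$. Lemma D.1 applies to it with $P=0$ and $N=\Omega$.

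Run CLAC with $\mathcal F=\{f^\circ\}$, using stage 1 followed by this controller. Now $\underline R_h=R_h^\dagger$. By Lemma D.2, after $j$ further rounds the slack in (5) is at least
$$\lambda R^{(1)}+j\big((1+\lambda)\bar r-\langle Q,\Xi\rangle\big)-O_{\mathbb P}(\sqrt H),$$
uniformly in $j$. Step 3 applies unchanged. Letting $\eta\to0$ completes the proof of Theorem 4.5. ∎

## E Proof of Corollary 4.6

Write $\Omega=\Omega'\oplus\Omega''$ and $\Sigma=\Sigma'\oplus\Sigma''$ for the splitting $(o',p)$. Take a strictly feasible $\Xi$ for $V_0$. By Lemma D.1 with $P=0$, it is the stationary covariance of a stabilizing feedback $v=Ko$ plus independent noise.

By superposition, $\Xi=\Xi'+\Xi''$, where $\Xi'$ is generated by the noise covariance $\Omega'\oplus0$ alone. In that component $p=0$, so it comes from a stabilizing feedback of $o'$. Optimality of the prior gives $\langle Q,\Xi'\rangle\ge\bar r$.

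Set $P=\Sigma'\oplus0$ and $\Xi^*=P\oplus0+\Xi''$. Then (a) and (b) hold, and $\bar P=\Sigma'\oplus\Omega''$ gives (c). The risk does not involve $p$, so $\langle W,\bar P\rangle+r_0=\bar r$ and
$$\langle Q,\Xi^*\rangle=\bar r+\langle Q,\Xi''\rangle\le\langle Q,\Xi\rangle\le(1+\lambda)\bar r.$$
Thus (d) holds.

The bilinear part of the loss vanishes on both $\Xi'$ and $P\oplus0$, so $\langle C,\Xi^*\rangle\le\langle C,\Xi\rangle$. Taking the infimum over $\Xi$ gives $V\le V_0$, and Lemma C.1 gives the reverse inequality. ∎
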